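\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}

\title{Information Gain and Exact Learning Rates of\\ Gaussian Kernels on Low-Dimensional Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian kernels are commonly applied to data with many coordinates but a low intrinsic dimension. The standard guarantees treat the ambient dimension $d$ as a constant, and they become void once $d$ exceeds $\log n/\log\log n$, where $n$ is the sample size. We determine the worst-case maximum information gain of the Gaussian kernel on subsets of $\R^d$ of box-counting dimension $\varrho$, to first order in the exponent and for every growth of $d$ with $n$. One formula describes the passage from polylogarithmic growth to $n^{\varrho/(\varrho+2)}$, and it also gives the minimax regret of Gaussian kernel bandits. We then find the exact exponent of the learning rate of optimally tuned Gaussian kernel ridge regression for $d=n^\gamma$, for every $\gamma>0$ and every H\"older smoothness $\alpha\le2$. When $d\ge n$, this estimator behaves as if the intrinsic dimension were $\varrho\,(1+\alpha\frac{\varrho+4}{2\varrho+4})$.
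\end{abstract}

\section{Introduction}

The Gaussian kernel is a default choice in nonparametric regression and in Bayesian optimization. Its success on high-dimensional inputs is usually explained by a low intrinsic dimension of the data, see, e.g., \cite{YD,HS,TWCD}. This paper determines how much that assumption is worth when the number of coordinates grows with the sample size.

For $\sigma>0$, the \emph{Gaussian kernel} on $\R^d$ is
\[
K^\sigma(x,y):=\exp\Big(-\frac{\|x-y\|^2}{2\sigma^2}\Big),
\]
where $\|\cdot\|$ is the Euclidean norm. We write $(\HH_\sigma,\|\cdot\|_\sigma)$ for its reproducing kernel Hilbert space (RKHS) and put $K^\sigma_x:=K^\sigma(x,\cdot)$. The capacity of the kernel on a compact set $\X\subset\R^d$ is measured by the \emph{maximum information gain}
\begin{equation}\label{eq:ig}
I_n(\X):=\max_{x_1,\dots,x_n\in\X}\frac12\log\det\Big(\Id+\big(K^1(x_i,x_j)\big)_{i,j=1}^n\Big).
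\end{equation}

We consider two learning problems. In the \emph{kernel bandit} problem, a learner who knows $\X$ chooses $x_1,\dots,x_n\in\X$ sequentially and observes $f(x_t)$ with independent standard normal noise. The minimax regret is
\[
R_n(\X):=\inf_{\text{learners}}\ \sup_{f\in\HH_1,\ \|f\|_1\le1}\E\sum_{t=1}^n\Big(\max_{\X}f-f(x_t)\Big).
\]
In \emph{regression}, we are given an i.i.d.\ sample $\bz=\{(X_i,Y_i)\}_{i=1}^n$ from a distribution $P$ with marginal $P_X$ and regression function $f^*$. Gaussian kernel ridge regression returns
\begin{equation}\label{eq:krr}
f_{\bz,\sigma,\lambda}:=\mathop{\arg\min}_{f\in\HH_\sigma}\Big\{\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\|f\|_\sigma^2\Big\},
\end{equation}
and a predictor is judged by its excess risk $\mathcal E(f):=\|f-f^*\|^2_{L_2(P_X)}$.

For fixed $d$, it is known that $I_n(\X)=O(\log^{d+1}n)$ \cite{SKKS}. It is also known that the truncated estimator \eqref{eq:krr} learns $\alpha$-H\"older functions on a set of box-counting dimension $\varrho$ at the rate $n^{-2\alpha/(2\alpha+\varrho)}\log^{d+1}n$ \cite{HS}. But $\log^{d+1}n$ exceeds $n$ already for $n=10^6$ and $d=5$. These bounds therefore say nothing in the situation that motivates the notion of intrinsic dimension, and they leave open the true joint dependence on $n$ and $d$. We answer this question as follows.

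\begin{itemize}
\item We determine the logarithm of the largest possible $I_n(\X)$ under a box-counting condition, up to a factor $1+o(1)$, for every sequence $d=d_n$ (Theorem \ref{thm:ig}). Its behavior changes at $d\asymp\sqrt{\log n}$ and again when $d$ becomes polynomial in $n$. The upper bound rests on a new estimate of Kolmogorov widths by a \emph{product} of covering radii. The lower bound comes from hierarchical sets on which this estimate is attained.
\item We deduce the minimax regret of Gaussian kernel bandits on such sets (Theorem \ref{thm:regret}).
\item We find the exact exponent of the learning rate of \eqref{eq:krr} for $d=n^{\gamma+o(1)}$ and every $\gamma>0$ (Theorem \ref{thm:krr}). The upper bound uses an approximation theorem whose constants do not depend on $d$. The lower bound holds for all $\sigma$ and $\lambda$ at once, so it covers every data-driven choice of the parameters.
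\end{itemize}

Section \ref{sec:main} contains the assumptions and the theorems, and Section \ref{sec:related} relates them to the literature. The results on information gain and regret are proved in Section \ref{sec:ig}, and those on regression in Section \ref{sec:krr}.

\section{Main Results}\label{sec:main}

Let $\mathcal N(\X,\varepsilon)$ be the least number of closed Euclidean balls of radius $\varepsilon$, with arbitrary centers, that cover $\X$. The centers of a cover by such balls form an \emph{$\varepsilon$-net}. We fix $\varrho>0$ and $C_0\ge1$ throughout.

\begin{assumption}\label{as:dim}
The set $\X\subset\R^d$ is nonempty and compact, and $\mathcal N(\X,\varepsilon)\le C_0\varepsilon^{-\varrho}$ for all $0<\varepsilon\le1$.
\end{assumption}

Let $\XX_d$ be the collection of these sets, and define
\[
\Gamma(n,d):=\sup_{\X\in\XX_d}I_n(\X),\qquad R(n,d):=\sup_{\X\in\XX_d}R_n(\X).
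\]
We write $L:=\log n$. Limits are taken as $n\to\infty$, and $d$ may depend on $n$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\varrho$, $C_0$ and the smoothness $\alpha$ introduced below. Put
\[
M_i:=\binom{d+i}{i},\qquad \ell_i:=\log M_i,\qquad \Omega_d(u):=\frac1\varrho\sum_{i\ge0}(u-\ell_i)_+ .
\]
Let $\Psi=\Psi(n,d)$ be the solution of $\Psi+2\Omega_d(\Psi)=L$. For $u>0$ we have $\varrho\,\Omega_d(u)=\max_{k\ge1}\sum_{i<k}(u-\ell_i)$, so that
\begin{equation}\label{eq:psi}
\Psi(n,d)=\min_{k\ge1}\ \frac{\varrho\log n+2\sum_{i<k}\log\binom{d+i}{i}}{\varrho+2k}.
\end{equation}

\begin{theorem}\label{thm:ig}
For all $n\ge2$ and $d\ge1$,
\begin{equation}\label{eq:igupper}
\Gamma(n,d)\le C L^{2+\varrho/2}e^{\Psi(n,d)}.
\end{equation}
If $d\to\infty$, at any speed, then
\begin{equation}\label{eq:igsharp}
\log\Gamma(n,d)=(1+o(1))\,\Psi(n,d).
\end{equation}
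If $d$ is fixed, then $\Gamma(n,d)\asymp L^{d+1}/(\log L)^d$, with constants that also depend on $d$.
\end{theorem}

The next statement evaluates \eqref{eq:igsharp} in the main regimes. We use the convention $0\cdot\infty=0$.

\begin{corollary}\label{cor:regimes}
Let $d\to\infty$. Then
\[
\log\Gamma(n,d)\sim
\begin{cases}
d\log(L/d^2) & \text{if } d=o(\sqrt L),\\[2pt]
\sqrt{\varrho L\log(d/\sqrt L)} & \text{if } d/\sqrt L\to\infty \text{ and } \log d=o(L),\\[2pt]
u_\gamma L & \text{if } (\log d)/L\to\gamma\in(0,\infty],
\end{cases}
\]
where
\[
u_\gamma:=\min_{k\ge1}\frac{\varrho+\gamma k(k-1)}{\varrho+2k}.
\]
\end{corollary}

\begin{theorem}\label{thm:regret}
If $d\to\infty$, then $R(n,d)=\sqrt n\,\exp\big((\tfrac12+o(1))\Psi(n,d)\big)$. In particular, $R(n,d)=n^{(1+u_\gamma)/2+o(1)}$ if $(\log d)/L\to\gamma\in(0,\infty]$.
\end{theorem}

\begin{remark}
We have $u_\gamma=\varrho/(\varrho+2)$ exactly when $\gamma\ge\varrho/(\varrho+2)$. In that range the regret is $n^{(\varrho+1)/(\varrho+2)+o(1)}$, which is the rate for rewards that are merely Lipschitz \cite{KSU}. For every smaller $\gamma$, the smoothness of the kernel brings a polynomial gain.
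\end{remark}

We turn to regression, where the target need not belong to the RKHS and the bandwidth is tuned.

\begin{assumption}\label{as:holder}
The support of $P_X$ satisfies Assumption \ref{as:dim}, and $|Y|\le1$. The regression function has a version $f^*:\R^d\to[-1,1]$ with the following smoothness $\alpha\in(0,2]$. If $\alpha\le1$, then $|f^*(x)-f^*(y)|\le\|x-y\|^\alpha$ for all $x,y$. If $\alpha>1$, then $\|\nabla f^*(x)\|\le1$ and $\|\nabla f^*(x)-\nabla f^*(y)\|\le\|x-y\|^{\alpha-1}$ for all $x,y$.
\end{assumption}

For $\gamma\in(0,\infty]$ put $\omega(u):=\varrho^{-1}\sum_{i\ge0}(u-i\gamma)_+$, and let $(\theta,u,v)$ be the positive solution of
\begin{equation}\label{eq:system}
2\omega(u)=\theta,\qquad v+2\omega(v)=u+2\theta,\qquad \Big(2+\frac\varrho\alpha\Big)\theta+v=1 .
\end{equation}
The first two equations define $u$ and $v$ as continuous increasing functions of $\theta$ that vanish at $0$. Hence the solution exists and is unique. It satisfies $v>u$, because $v+2\omega(v)>u+2\omega(u)$. We denote by $[y]_B$ the truncation of $y\in\R$ to $[-B,B]$.

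\begin{theorem}\label{thm:krr}
Let $0<\alpha\le2$ and $(\log d)/L\to\gamma\in(0,\infty]$.
\begin{enumerate}
\item[(i)] For $\sigma=n^{-\theta/\alpha}$ and $\lambda=n^{v-u-1}$, uniformly over all $P$ satisfying Assumption \ref{as:holder},
\[
\E\,\mathcal E(f_{\bz,\sigma,\lambda})\le n^{-2\theta+o(1)}.
\]
\item[(ii)] For every $\kappa>0$ there are distributions $P_n$ satisfying Assumption \ref{as:holder} such that, with probability tending to one,
\[
\inf_{\sigma>0,\ \lambda>0}\mathcal E\big([f_{\bz,\sigma,\lambda}]_1\big)\ge n^{-2\theta-3\kappa}.
\]
This remains true if an unpenalized offset is added in \eqref{eq:krr}.
\end{enumerate}
\end{theorem}

Truncation does not increase the excess risk. Thus $n^{-2\theta+o(1)}$ is the worst-case rate under optimal tuning, with or without truncation.

\begin{remark}
If $\gamma\ge1$, then $\omega(u)=u/\varrho$ on $[0,1]$, and \eqref{eq:system} gives
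\[
2\theta=\frac{2\alpha}{2\alpha+\varrho^*},\qquad \varrho^*:=\varrho\Big(1+\alpha\,\frac{\varrho+4}{2\varrho+4}\Big).
\]
So the Gaussian kernel keeps a polynomial rate however large $d$ is, but it pays for a larger intrinsic dimension than the true one. For Lipschitz targets and $\varrho=2$, its rate is $n^{-4/11+o(1)}$. Averaging the labels over the cells of a net of the support gives $n^{-1/2}$ in every ambient dimension, by the argument of \cite[Chapter 4]{GKKW}.
\end{remark}

\section{Discussions on Related Work}\label{sec:related}

The capacity of the Gaussian RKHS is well understood for fixed $d$. Its covering numbers were estimated in \cite{Kuhn,SF}. The bound $O(\log^{d+1}n)$ on the information gain is due to \cite{SKKS}, and \cite{Iwa} improved it by a factor $(\log\log n)^d$. General bounds through approximation properties of the kernel were given in \cite{VKP,JAT}, and Lemma \ref{lem:proj} below is of this type. In particular, the upper bound for fixed $d$ in Theorem \ref{thm:ig} is not new. On smooth manifolds and algebraic varieties, the exponent of the logarithm in such estimates can be made to depend on the intrinsic dimension only \cite{YD,ABRN,HS,AP}. Our lower bound for fixed $d$ shows that a box-counting condition alone permits no such reduction.

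The closest work on general low-dimensional sets is \cite{Tak}. It relates kernel eigenvalues to Kolmogorov widths and bounds a width by a single covering radius. In our setting this yields $I_n(\X)\le n^{\varrho/(\varrho+2)+o(1)}$, which is the term $k=1$ in \eqref{eq:psi}. Theorem \ref{thm:ig} improves this exponent for all $\gamma<\varrho/(\varrho+2)$ and shows that the result is optimal. For example, $\varrho=2$ and $\gamma=1/10$ give the exponent $8/25$ instead of $1/2$. For kernel bandits, regret of order $\sqrt{nI_n}$ up to logarithms is attained by the algorithms of \cite{VKMFC,LiS}, and lower bounds for the Gaussian kernel in fixed dimension appear in \cite{SBC,Iwa}. The algorithm behind Theorem \ref{thm:regret} is essentially that of \cite{LiS}. What is new is the value of the regret.

For regression under a box-counting condition, the reference result is the rate of \cite{HS} quoted in the introduction. Related results for Gaussian process priors and for manifolds can be found in \cite{YD,TWCD,LSY}. All of them keep $d$ fixed. The condition in \cite{HS} uses $\ell_\infty$-balls and is implied by Assumption \ref{as:dim}, so our lower bounds apply under it as well. Kernel ridge regression with $d$ polynomial in $n$ has also been studied, e.g., in \cite{GMMM,ZLCL}. There the inputs are not assumed to be low-dimensional. To our knowledge, none of these works gives the exponent in Theorem \ref{thm:krr} for any $\gamma>0$.

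Several of our tools have classical origins. Prescribing derivatives of different orders at different nodes is the idea of Abel--Goncharov interpolation \cite{Davis}. Redefining the target off a low-dimensional support before convolving it with a Gaussian is a device used in \cite{HS,LeiShi}. The convolution has squared RKHS norm bounded by a multiple of $\sigma^{-d}$, which is too large for our purpose. We replace it by a quadratic form of low rank. For constant targets on finite sets, this step amounts to Vyb\'iral's variant of the Schur product theorem \cite{Vyb}. We also use the splitting of a Gaussian observation into two independent ones \cite{Nem} and a leave-one-out analysis of ridge regression \cite{Zhang,MR}.

Our theorems concern the worst case. The extremal sets are finite and depend on $n$, so better rates on manifolds of bounded geometry are not excluded. We do not determine the exponent of Theorem \ref{thm:krr} for $\alpha>2$.

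\section{Proofs of the Information Gain and Regret Estimates}\label{sec:ig}

We first collect properties of $\Psi$. We then prove the width estimate and construct sets on which it is sharp. Theorems \ref{thm:ig} and \ref{thm:regret} follow at the end of the section.

\subsection{Elementary Estimates}

Let $k_d(u):=\#\{i\ge0:\ell_i<u\}$. We have $\ell_j-\ell_{j-1}=\log(1+d/j)$ and $j\log(d/j)\le\ell_j\le j\log(d+1)$ for $j\ge1$. Define
\[
\Sigma(k):=\sum_{i<k}(\ell_k-\ell_i)=\sum_{j=1}^kj\log(1+d/j).
\]
For $k=k_d(\Psi)$, the definition of $\Psi$ gives
\begin{equation}\label{eq:sandwich}
\ell_{k-1}<\Psi\le\ell_k,\qquad \Sigma(k-1)\le\frac\varrho2(L-\Psi)\le\Sigma(k),\qquad \Psi\le L\le\Big(1+\frac{2k}\varrho\Big)\Psi .
\end{equation}

\begin{lemma}\label{lem:psi}
The following statements hold.
\begin{enumerate}
\item[(a)] $k_d(\Psi)\le1+\varrho L$.
\item[(b)] If $d\to\infty$, then $\log L=o(\Psi)$.
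\item[(c)] If $d\to\infty$ and $\log d=o(L)$, then $\log d=o(\Psi)$ and $\Psi=o(L)$.
\item[(d)] If $(\log d)/L\to\gamma\in(0,\infty]$, then for each fixed $u>0$ the number $k_d(uL)$ is bounded and $\Omega_d(uL)/L\to\omega(u)$. Moreover, $\Psi/L\to u_\gamma$ and $u_\gamma+2\omega(u_\gamma)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=k_d(\Psi)$. Part (a) follows from \eqref{eq:sandwich} and $\Sigma(k-1)\ge(k-1)\log2$.

For (b), fix an integer $d_0$. If $d\ge d_0$, then $M_i\ge(1+i/d_0)^{d_0}$, so $k\le d_0e^{\Psi/d_0}$. By \eqref{eq:sandwich}, $L=O(e^{2\Psi/d_0})$. Hence $\liminf\Psi/\log L\ge d_0/2$, and $d_0$ is arbitrary.

For (c), suppose that $\Psi\le A\log d$ along a subsequence, for a fixed integer $A$. Then eventually $\ell_{A+1}>\Psi$. So $k$ is bounded and \eqref{eq:sandwich} gives $L=O(\log d)$, a contradiction. The $j$-th term of \eqref{eq:psi} gives $\limsup\Psi/L\le\varrho/(\varrho+2j)$ for each $j$, and thus $\Psi=o(L)$.

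In (d), $\ell_i/L\to i\gamma$ for each $i$, and $\ell_i$ increases with $i$. This proves the first two claims. By monotonicity, $\Psi/L$ converges to the solution of $u+2\omega(u)=1$. This solution is $u_\gamma$, by the argument that gave \eqref{eq:psi}.
\end{proof}

\subsection{Bounding the Kolmogorov Widths}

Every $f\in\HH_\sigma$ has the form $f(x)=\E[h(Z)e^{\mathrm i\langle Z,x\rangle/\sigma}]$, where $Z$ is standard normal in $\R^d$ and $\E|h(Z)|^2=\|f\|_\sigma^2$. For unit vectors $y_1,\dots,y_k$, H\"older's inequality gives $\E\prod_j\langle Z,y_j\rangle^2\le(2k-1)!!\le k^k$. The operator norm of the $k$-th derivative therefore satisfies
\begin{equation}\label{eq:deriv}
\|D^kf(x)\|\le(\sqrt k/\sigma)^k\|f\|_\sigma,\qquad x\in\R^d,\ k\ge1 .
\end{equation}
For a finite-dimensional subspace $V\subset\HH_\sigma$, define
\[
w(V):=\sup_{x\in\X}\operatorname{dist}(K^\sigma_x,V)=\sup\big\{|f(x)|:x\in\X,\ f\perp V,\ \|f\|_\sigma\le1\big\}.
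\]

\begin{proposition}\label{prop:width}
Let $\X\in\XX_d$, $0<\sigma\le1$, $u>0$ and $k=k_d(u)$. There is a subspace $V\subset\HH_\sigma$ with
\[
\dim V\le C_0k(4k)^{\varrho/2}\sigma^{-\varrho}e^u,\qquad w(V)\le e^{-\Omega_d(u)} .
\]
\end{proposition}

\begin{proof}
For $0\le i<k$ put $r_i:=\sigma e^{-(u-\ell_i)/\varrho}/(2\sqrt k)$, so that $r_0\le\dots\le r_{k-1}\le1$. Let $A_i$ be a minimal $r_i$-net of $\X$. Let $V$ be spanned by the representers of the functionals $f\mapsto\partial^\nu f(a)$ with $|\nu|=i$, $a\in A_i$ and $i<k$. Then $\dim V\le\sum_{i<k}M_iC_0r_i^{-\varrho}$, which is the stated bound.

Let $f\perp V$, $\|f\|_\sigma\le1$ and $x\in\X$. Let $B_i$ be the closed ball of radius $r_i$ about $x$, and put $B_k:=\R^d$. For $i<k$, the ball $B_i$ contains a point of $A_i$, and $D^if$ vanishes there. As $B_i\subset B_{i+1}$, we get
\[
\sup_{B_i}\|D^if\|\le2r_i\sup_{B_{i+1}}\|D^{i+1}f\| .
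\]
Chaining these inequalities and using \eqref{eq:deriv} yields $|f(x)|\le\prod_{i<k}(2\sqrt k\,r_i/\sigma)=e^{-\Omega_d(u)}$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $V\subset\HH_\sigma$, and let $K$ be the Gram matrix of $K^\sigma$ at $m$ points of $\X$. For every $\Lambda>0$,
\[
\log\det(\Id+K)\le\dim V\log(1+m)+m\,w(V)^2,\qquad
\tr K(K+\Lambda\Id)^{-1}\le\dim V+\frac{m\,w(V)^2}\Lambda .
\]
\end{lemma}

\begin{proof}
Projecting onto $V$ and $V^\perp$ writes $K$ as a sum of two positive semi-definite matrices. One has rank at most $\dim V$, and the other has trace at most $m\,w(V)^2$. So the eigenvalues of $K$ other than the $\dim V$ largest sum to at most $m\,w(V)^2$. Since every eigenvalue is at most $m$, both bounds follow.
\end{proof}

\subsection{Bounding the Information Gain from Below}

We use two constructions. The first one serves for $d=n^{o(1)}$ and is carried out over $\C$. Let $\mathcal P_k$ be the space of complex polynomials on $\C^d$ of degree at most $k$. Its dimension is $M_k$. Put
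\[
|p|_{s,a}^2:=\sum_{|\nu|=s}\frac{|\partial^\nu p(a)|^2}{\nu!},\qquad \|p\|^2:=\sum_{s\ge0}|p|^2_{s,0}.
\]
The norm $\|p\|$ is the $L_2$-norm for the standard complex Gaussian measure. It is unitarily invariant, and the monomials $x^\nu/\sqrt{\nu!}$ are orthonormal. Also, $|p|_{s,a}$ is the norm of the homogeneous part of degree $s$ of $p(a+\cdot)$. Families of points and their sums are counted with multiplicity.

\begin{lemma}\label{lem:fat}
Let $0\le i'<i$. There is a family $U$ of at most $20i^2\log(2M_i)M_i/M_{i'}$ points in the closed unit ball of $\C^d$ such that
\[
\|p\|^2\le(i-i')!\sum_{y\in U}\sum_{s\le i'}|p|_{s,y}^2\qquad\text{for all }p\in\mathcal P_i .
\]
\end{lemma}

\begin{proof}
Fix $s$ with $i'<s\le i$, and consider the space of homogeneous polynomials of degree $s$. Its dimension is $H_s=\binom{d-1+s}{s}$. For a unit vector $y$, let $\Pi_y$ be the orthogonal projection of this space with kernel $\{q:|q|_{i',y}=0\}$.

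If $|\mu|=i'$ and $\nu=\mu+(s-i')e_1$, then $\partial^\mu q(e_1)=\partial^\nu q(0)/(s-i')!$ and $\nu!\ge\mu!\,(s-i')!$. Hence, for $y=e_1$,
\begin{equation}\label{eq:pi}
\operatorname{rank}\Pi_y=H_{i'},\qquad \|\Pi_yq\|^2\le(s-i')!\,|q|^2_{i',y}.
\end{equation}
By unitary invariance, \eqref{eq:pi} holds for every unit vector $y$. The unitary group acts irreducibly on the homogeneous polynomials of degree $s$. So for uniformly distributed $y$, Schur's lemma gives $\E\Pi_y=(H_{i'}/H_s)\Id\succeq(M_{i'}/M_i)\Id$.

We use the matrix Chernoff inequality \cite{Tropp}: if a sum of independent random projections in dimension $H$ has mean $m\,\Id$, then its least eigenvalue is below $m/2$ with probability at most $He^{-m/8}$. It provides a family $U^{(s)}$ of $\lceil8\log(2M_i)M_i/M_{i'}\rceil$ unit vectors with $\sum_{y\in U^{(s)}}\Pi_y\succeq\Id$.

Let $U$ consist of the origin and of the points $\zeta y$ with $\zeta^{i+1}=1$, $y\in U^{(s)}$ and $i'<s\le i$. Its size is as claimed. Write $p=\sum_sp_s$ with $p_s$ homogeneous of degree $s$. Orthogonality of the powers of $\zeta$ gives $\sum_\zeta|p|^2_{i',\zeta y}\ge|p_s|^2_{i',y}$. By \eqref{eq:pi}, the points derived from $U^{(s)}$ therefore account for $\|p_s\|^2$ when $s>i'$. The origin accounts for the degrees $s\le i'$.
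\end{proof}

Fix $k\ge1$. For a finite family $A\subset\C^d$, an order $i\le k$ and a radius $r>0$, let $G(A,i,r)$ be the determinant, in an orthonormal basis of $\mathcal P_k$, of the Hermitian form
\[
p\mapsto\sum_{a\in A}\sum_{s\le i}r^{2s}|p|_{s,a}^2 .
\]
Comparing the forms, we see that
\begin{equation}\label{eq:shrink}
G(\{0\},k,1)=1,\qquad G(A,i,r')\ge(r'/r)^{2iM_k}G(A,i,r)\quad\text{for }r'\le r .
\end{equation}
The next lemma lowers the order of the derivatives by replacing each point with a cluster.

\begin{lemma}\label{lem:split}
Let $i'<i\le k$, and let $U$ be as in Lemma \ref{lem:fat}. There is $z\in\C$ with $|z|=r$ and
\[
G(A+zU,i',r)\ge\big((i-i')!\big)^{-M_k}G(A,i,r).
\]
\end{lemma}

\begin{proof}
For $p\in\mathcal P_k$ let $\mathcal Jp:=(\partial^\mu p(y)/\sqrt{\mu!})_{y\in U,\,|\mu|\le i'}$. By Lemma \ref{lem:fat}, there is a linear map $\mathcal R$ into $\mathcal P_i$ with $\|\mathcal R\|^2\le(i-i')!$ such that $\mathcal R\mathcal J$ is the identity on $\mathcal P_i$.

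For $p\in\mathcal P_k$ write $p^{a,z}:=p(a+z\,\cdot)=\sum_sz^sp_{a,s}$, with $p_{a,s}$ homogeneous of degree $s$. The map $\mathcal R\mathcal J$ fixes the terms with $s\le i$, and the other terms are divisible by $z^{i+1}$. So for $s\le i$, the homogeneous part of degree $s$ of $\mathcal R\mathcal Jp^{a,z}$ equals $z^sB_{a,s}(z)p$. Here $B_{a,s}(z)$ is a linear map that depends polynomially on $z$, and $B_{a,s}(0)p=p_{a,s}$.

Let $B(z):=(r^sB_{a,s}(z))_{a\in A,\,s\le i}$. By the Cauchy--Binet formula, $\det B(z)^*B(z)$ is a sum of squared moduli of polynomials in $z$. At some point of the circle $|z|=r$, it is thus at least its value at $0$, which is $G(A,i,r)$. On this circle,
\[
\|B(z)p\|^2=\sum_{a\in A}\|\mathcal R\mathcal Jp^{a,z}\|^2\le(i-i')!\sum_{a\in A}\sum_{y\in U}\sum_{s\le i'}r^{2s}|p|^2_{s,a+zy}.
\]
Taking determinants proves the claim.
\end{proof}

\begin{proposition}\label{prop:tree}
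Let $0=i_0<i_1<\dots<i_J=k$, and put $N_j:=\big(20k^2\log(2M_k)\big)^JM_k/M_{i_{j-1}}$ for $1\le j\le J$. If $N_1\le n$, then
\begin{equation}\label{eq:tree}
\Gamma(n,d)\ge\frac{M_k}2\Big(\log\frac n{2eN_1}-2\sum_{j=1}^J(i_j-i_{j-1})\log\big(6J\sqrt k\,N_j^{1/\varrho}\big)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $U_j$ be the family of Lemma \ref{lem:fat} for the orders $i_{j-1}<i_j$. Then $|U_j|\cdots|U_J|\le N_j$. Put $r_j:=N_j^{-1/\varrho}/(2J)$ and $r_{J+1}:=1$, so that $r_j$ increases with $j$. Start from $G(\{0\},k,1)$. For $j=J,\dots,1$, reduce the radius to $r_j$ by \eqref{eq:shrink} and then apply Lemma \ref{lem:split}. We obtain a family $A=z_1U_1+\dots+z_JU_J$ with $|z_j|=r_j$ and
\[
G(A,0,r_1)^{1/M_k}\ge k^{-k}\prod_{j=1}^J(r_j/r_{j+1})^{2i_j}=\prod_{j=1}^J\big(r_j/\sqrt k\big)^{2(i_j-i_{j-1})}.
\]

We now pass to real points. For $\tau\in\C$ put $a_\tau:=\operatorname{Re}a+\tau\operatorname{Im}a$ and $B_\tau:=(a_\tau^\nu/\sqrt{\nu!})_{a\in A,\,|\nu|\le k}$. The minors of order $M_k$ of $B_\tau$ are polynomials in $\tau$ of degree at most $kM_k$. At $\tau=\mathrm i$, the vector of these minors has squared norm $G(A,0,r_1)$. Bernstein's inequality \cite[Chapter 4]{DL} states that $|q(\mathrm i)|\le(1+\sqrt2)^{\deg q}\max_{[-1,1]}|q|$ for every polynomial $q$. Apply it to the component of the vector of minors along its value at $\mathrm i$. This gives $\tau\in[-1,1]$ with
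\begin{equation}\label{eq:realdet}
\det(B_\tau^\top B_\tau)^{1/M_k}\ge\prod_{j=1}^J\big(r_j/(3\sqrt k)\big)^{2(i_j-i_{j-1})}.
\end{equation}

The set $\X:=\{a_\tau:a\in A\}$ is a sum $U'_1+\dots+U'_J$, where $U'_j$ has at most $|U_j|$ points, each of norm at most $2r_j$. So $\X$ lies in the unit ball. Given $\varepsilon\le1$, let $j$ be the least index with $N_j\le\varepsilon^{-\varrho}$, where $N_{J+1}:=1$. Then $2r_l<\varepsilon/J$ for $l<j$, and hence $U'_j+\dots+U'_J$ is an $\varepsilon$-net of $\X$. Thus $\X\in\XX_d$.

In \eqref{eq:ig}, use each point $a_\tau$ with multiplicity $t:=\lfloor n/N_1\rfloor\ge n/(2N_1)$; further points can only increase the determinant. Let $K$ be the Gram matrix of the family $(a_\tau)$, and let $D$ be diagonal with entries $e^{-\|a_\tau\|^2/2}$. The expansion
\begin{equation}\label{eq:taylor}
K^1(x,y)=e^{-\|x\|^2/2}e^{-\|y\|^2/2}\sum_\nu\frac{x^\nu y^\nu}{\nu!}
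\end{equation}
gives $K\succeq DB_\tau B_\tau^\top D$. Therefore
\[
2I_n(\X)\ge\log\det(\Id+tK)\ge\log\det(\Id+tB_\tau^\top D^2B_\tau)\ge M_k\log(t/e)+\log\det(B_\tau^\top B_\tau),
\]
and \eqref{eq:tree} follows from \eqref{eq:realdet}.
\end{proof}

The second construction serves when $d$ is polynomial in $n$, and it is used again in Section \ref{sec:krr}. A \emph{profile} is a list $\bp=(b_j,r_j)_{j=1}^J$ of positive integers $b_j$ and radii $0<r_j\le(b_1\cdots b_j)^{-1/\varrho}$. Let $E_j:=\{\pm r_je_1,\dots,\pm r_je_{b_j}\}\subset\R^{b_j}$, and define
\[
\X_\bp:=\prod_{j=1}^J\big(E_j\cup\{0\}\big),\qquad |\bp|:=\prod_{j=1}^Jb_j,\qquad w_\bp(\sigma):=\prod_{j=1}^J\min\{1,r_j/\sigma\}.
\]
We call the factors $\R^{b_j}$ the \emph{blocks} of $\bp$. The set $\X_\bp$ lies in the ball of radius $\sqrt J$. Setting to zero the blocks with $b_1\cdots b_j>\varepsilon^{-\varrho}$ shows that
\begin{equation}\label{eq:profcover}
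\mathcal N(\X_\bp,\sqrt J\varepsilon)\le3^J\varepsilon^{-\varrho},\qquad 0<\varepsilon\le1 .
\end{equation}
Such constants can be removed by a dilation. Indeed, if a compact set $\X$ lies in a ball of radius $A\ge1$, then
\begin{equation}\label{eq:dilate}
\mathcal N(\X,A\varepsilon)\le A\varepsilon^{-\varrho}\ \text{ for all }\varepsilon\le1\quad\Longrightarrow\quad A^{-1-1/\varrho}\X\in\XX_d .
\end{equation}

\begin{lemma}\label{lem:profile}
Let $(\log d)/L\to\gamma\in(0,\infty]$, and fix $a\ge0$ and $u>0$. For large $n$ there are profiles $\bp$, with a number of blocks independent of $n$ and with $r_j=(b_1\cdots b_j)^{-1/\varrho}$, such that
\[
\sum_jb_j=o(d),\qquad |\bp|=n^{\varrho a+u+o(1)},\qquad w_\bp(n^{-a})=n^{-\omega(u)+o(1)}.
\]
\end{lemma}

\begin{proof}
Write $\varrho a=\gamma_1+\dots+\gamma_{J_0}$ with $0<\gamma_j\le\gamma$, where $J_0=0$ if $a=0$. Let $k:=\#\{i\ge0:i\gamma<u\}$. Append the exponent $u-(k-1)\gamma$, followed by $k-1$ exponents equal to $\gamma$. Put $b_j:=\lfloor\min\{n^{\gamma_j},d/L\}\rfloor=n^{\gamma_j+o(1)}$. Then $r_j\ge n^{-a}$ for $j\le J_0$. The last $k$ radii are $n^{-a-(u-i\gamma)/\varrho+o(1)}$ for $i=k-1,\dots,0$. The three claims follow.
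\end{proof}

\subsection{Information Gain and Regret}

\begin{proof}[Proof of Theorem \ref{thm:ig}]
Apply Proposition \ref{prop:width} with $\sigma=1$ and $u=\Psi$. Then $n\,w(V)^2\le e^\Psi$, and Lemma \ref{lem:psi}(a) gives $\dim V\le CL^{1+\varrho/2}e^\Psi$. Lemma \ref{lem:proj} yields \eqref{eq:igupper}. By Lemma \ref{lem:psi}(b), this implies the upper bound in \eqref{eq:igsharp}. For the lower bound, we may pass to a subsequence along which $(\log d)/L\to\gamma\in[0,\infty]$.

Suppose that $\gamma=0$. Fix $J\ge1$ and put $\delta:=\Psi/(J+2)$. For $0\le j\le J$, let $i_j$ be the least $i$ with $\ell_i\ge j\delta$, and let $k:=i_J$. By Lemma \ref{lem:psi}(c), the increments of $\ell_i$ are at most $\log(d+1)=o(\Psi)$. So the $i_j$ are eventually distinct, and $\ell_{i_j}=j\delta+o(\Psi)$. By Lemma \ref{lem:psi}(a,b), both $\log k$ and $\log\log(2M_k)$ are $o(\Psi)$. Hence
\[
\log N_j=(J-j+1)\delta+o(\Psi),
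\]
and in particular $N_1\le n$ for large $n$. For large $n$ and $i_{j-1}\le i<i_j$, we obtain
\[
\varrho\log\big(6J\sqrt k\,N_j^{1/\varrho}\big)\le(J-j+2)\delta=\Psi-j\delta\le\Psi-\ell_i .
\]
The sum in \eqref{eq:tree} is therefore at most $\Omega_d(\Psi)=(L-\Psi)/2$. So the bracket in \eqref{eq:tree} is at least $\Psi-\log(2eN_1)=2\delta-o(\Psi)$, which eventually exceeds $2$. Thus $\log\Gamma(n,d)\ge\ell_k\ge J\Psi/(J+2)$, and $J$ is arbitrary.

Suppose that $\gamma>0$. Fix $0<u<u_\gamma$, and take the profile of Lemma \ref{lem:profile} with $a=0$. By \eqref{eq:profcover} and \eqref{eq:dilate}, the set $\prod_j\{sr_je_1,\dots,sr_je_{b_j}\}$ belongs to $\XX_d$ for some $s\in(0,1]$ independent of $n$. Its Gram matrix is the tensor product of the matrices $(1-e^{-s^2r_j^2})\Id+e^{-s^2r_j^2}\mathbf 1\mathbf 1^\top$. So all its $|\bp|$ eigenvalues are at least $\prod_j(s^2r_j^2/2)=n^{-2\omega(u)+o(1)}$. Using each point $\lfloor n/|\bp|\rfloor$ times multiplies them by $n^{1-u+o(1)}$. They then exceed $1$, since $u+2\omega(u)<1$. Hence $\Gamma(n,d)\ge n^{u+o(1)}$, and Lemma \ref{lem:psi}(d) completes the proof of \eqref{eq:igsharp}.

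Finally, let $d$ be fixed, and allow the constants to depend on it. Apply Proposition \ref{prop:tree} with $J=1$ and $k=\lfloor cL/\log L\rfloor$. Then $N_1\le Ck^{d+3}$, so the bracket in \eqref{eq:tree} is at least $L/2$ if $c$ is small and $n$ is large. As $M_k\ge k^d/d!$, the lower bound follows. For the upper bound, cover $\X$ by at most $C_0$ unit balls and let $k=\lceil2L/\log L\rceil$. For each center $a$, take the orthonormal functions $e^{-\|x-a\|^2/2}(x-a)^\nu/\sqrt{\nu!}$ with $|\nu|<k$. Their joint span $V$ has dimension at most $C_0k^d$. By \eqref{eq:taylor}, for large $n$,
\[
w(V)^2\le\sup_{0\le s\le1}e^{-s}\sum_{j\ge k}\frac{s^j}{j!}\le\frac1{k!}\le\frac1n .
\]
Lemma \ref{lem:proj} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
By Theorem \ref{thm:ig}, it suffices to evaluate $\Psi$. The third case is Lemma \ref{lem:psi}(d). In the first two cases $\Psi=o(L)$, so $k:=k_d(\Psi)\to\infty$ by \eqref{eq:sandwich}. Since the increments of $\ell_j$ decrease, we have $\ell_k-\ell_{k-1}\le\ell_k/k$ and $\Sigma(k)-\Sigma(k-1)\le2\Sigma(k)/k$. Hence \eqref{eq:sandwich} gives $\Psi\sim\ell_k$ and $\Sigma(k)\sim\varrho L/2$.

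If $d=o(\sqrt L)$, then $\Sigma(k)\le dk$ forces $k/d\to\infty$. It follows that $\Sigma(k)\sim dk$ and $\ell_k\sim d\log(k/d)\sim d\log(L/d^2)$.

If $d/\sqrt L\to\infty$, then $\Sigma(k)\ge\frac14\min\{k,d\}^2$ forces $x:=d/k\to\infty$. It follows that $\Sigma(k)\sim\frac12k^2\log x$ and $\ell_k\sim k\log x$. Thus $\Psi^2\sim\varrho L\log x$. Moreover $x^2/\log x\sim d^2/(\varrho L)$, which gives $\log x\sim\log(d/\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
By Theorem \ref{thm:ig} and Lemma \ref{lem:psi}(b), it suffices to show that, for large $n$,
\[
c\sqrt{n\Gamma(n,d)/L}\le R(n,d)\le C\sqrt{n\Gamma(n,d)L}.
\]

For the upper bound we use phased elimination as in \cite{LiS}. Let $\X\in\XX_d$ and $I:=I_n(\X)$. By \eqref{eq:deriv}, the reward $f$ is $1$-Lipschitz. So restricting the actions to a $2/n$-net contained in $\X$, of size at most $C_0n^\varrho$, costs regret at most $2$. Phase $j=0,1,\dots$ has $2^j$ rounds. If $x_1,\dots,x_t$ have been played in the current phase, put
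\[
s_t(x)^2:=\min_{a\in\R^t}\Big\{\Big\|K^1_x-\sum_{i\le t}a_iK^1_{x_i}\Big\|_1^2+\|a\|^2\Big\},
\]
and play an active action that maximizes $s_t$. By the Schur complement formula, $\sum_t\log(1+s_{t-1}(x_t)^2)\le2I$. Also $s_t\le s_{t-1}\le1$. So at the end of the phase, $s_t(x)^2\le3I2^{-j}$ for every active $x$.

Estimate $f(x)$ by applying the minimizing weights $a$ to the rewards of the phase. The actions of the phase do not depend on these rewards. Hence, given the earlier phases, the error is Gaussian, with bias and standard deviation at most $s_t(x)$. With probability at least $1-1/n$, all errors in each phase $j$ are thus at most $\delta_j:=C\sqrt{2^{-j}IL}$. Discard the actions whose estimate is more than $2\delta_j$ below the largest one. The best action of the net survives, and all survivors are within $4\delta_j$ of it. The regret is at most $C+\sum_{2^j\le n}2^{j+3}\delta_j\le C\sqrt{nIL}$.

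For the lower bound, take a finite $\X\in\XX_d$ with $I:=I_n(\X)\ge\Gamma(n,d)/2$. Let $A\subset\X$ maximize $(n/I)^{|A|}\det K_A$, where $K_A$ is the Gram matrix of $A$. Adding a point $x$ multiplies a Gram determinant by the squared distance from $K^1_x$ to the span of the previous kernel functions. Maximality therefore has two consequences. First, $V:=\operatorname{span}\{K^1_a:a\in A\}$ satisfies $w(V)^2\le I/n$, so Lemma \ref{lem:proj} gives $|A|\ge m:=\lceil I/\log(1+n)\rceil$. Second, each $K^1_a$ with $a\in A$ has distance at least $\sqrt{I/n}$ from the span of the others. So there is $f_a\in\HH_1$ of norm at most $\sqrt{n/I}$ that equals $1$ at $a$ and $0$ on the rest of $A$.

Take $m$ points $a_1,\dots,a_m$ of $A$ as the action set. It belongs to $\XX_d$, and $2\le m\le I+1$ for large $n$. With $\delta:=\frac13\sqrt{(m-1)/n}$, the functions $\delta f_{a_1}$ and $\delta f_{a_1}+2\delta f_{a_i}$, $i\ge2$, have norm at most $1$. By the proof of \cite[Theorem 15.2]{LS}, every learner has regret at least $\frac18n\delta\exp(-2n\delta^2/(m-1))$ for one of these mean vectors. This is at least $c\sqrt{nm}$.
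\end{proof}

\section{Deriving the Learning Rates for Gaussian Ridge Regression}\label{sec:krr}

For the upper bound, we reduce both the stochastic error and the approximation error to the widths of Proposition \ref{prop:width}. For the lower bound, we build one distribution on which a small bias forces the estimator to fit the noise, whatever the bandwidth.

\subsection{Oracle Inequality}

In this subsection and the next, $P$ satisfies Assumption \ref{as:holder} and $\X$ is the support of $P_X$.

\begin{proposition}\label{prop:oracle}
If $\lambda\ge1/n$, then for every $g\in\HH_\sigma$ and every finite-dimensional $V\subset\HH_\sigma$,
\[
\E\,\mathcal E(f_{\bz,\sigma,\lambda})\le4\Big(\sup_\X|g-f^*|^2+\lambda\|g\|_\sigma^2+\frac{\dim V}n+\frac{w(V)^2}{n\lambda}\Big).
\]
\end{proposition}

\begin{proof}
Draw $n+1$ observations, with Gram matrix $K$. Put $S:=K(K+n\lambda\Id)^{-1}$ and $\mathbf f:=(f^*(X_j))_j$. Let $f_i$ be the estimator \eqref{eq:krr} computed without observation $i$. Adding the observation $(X_i,f_i(X_i))$ to the sum of squares, with the same penalty $n\lambda\|f\|^2_\sigma$, does not change the minimizer. Hence $f_i(X_i)=S_{ii}f_i(X_i)+\sum_{j\ne i}S_{ij}Y_j$, that is,
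\[
(1-S_{ii})\big(f_i(X_i)-f^*(X_i)\big)=(S\mathbf f-\mathbf f)_i+\sum_{j\ne i}S_{ij}\big(Y_j-f^*(X_j)\big).
\]
Jensen's inequality gives $S_{ii}\le1/(1+n\lambda)\le1/2$. Given the inputs, the noise terms are independent and centered, with variance at most $1$. Squaring and summing over $i$ gives
\[
(n+1)\,\E\,\mathcal E(f_{\bz,\sigma,\lambda})\le4\,\E\big(\|S\mathbf f-\mathbf f\|^2+\tr S^2\big).
\]
The vector $S\mathbf f$ is the ridge fit to $\mathbf f$, so $\|S\mathbf f-\mathbf f\|^2\le(n+1)\sup_\X|g-f^*|^2+n\lambda\|g\|_\sigma^2$. Finally $\tr S^2\le\tr S$, which is bounded by Lemma \ref{lem:proj}.
\end{proof}

\subsection{Bounding the Approximation Error}

Convolving $f^*$ with a Gaussian of width $\sigma$ can cause an error of order $(\sigma\sqrt d)^\alpha$. We avoid the factor $\sqrt d$ by first replacing $f^*$ with a function adapted to $\X$. Let $0<\sigma\le1/2$ and $s:=\sigma\sqrt{\log(1/\sigma)}$. Let $Z,Z'$ be independent with law $N(0,\frac12\sigma^2\Id)$.

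\begin{lemma}\label{lem:ext}
There is a measurable $F:\R^d\to[-2,2]$ such that, for all $x\in\X$,
\[
|\E F(x+Z)-f^*(x)|\le Cs^\alpha,\qquad \E\big(F(x+Z)-f^*(x)\big)^2\le Cs^\alpha .
\]
\end{lemma}

\begin{proof}
Let $A$ be a minimal $\sigma$-net of $\X$. Let $a(y)$ be the point of $A$ nearest to $y$, with ties broken in a fixed order. Put
\[
H(y,y'):=f^*(a(y))+\langle\nabla f^*(a(y)),y'-a(y)\rangle,\qquad F(z):=\E\big[H(z+Z',z-Z')\big]_2 ,
\]
where the gradient term is omitted if $\alpha\le1$.

Fix $x\in\X$. The vectors $y=x+Z+Z'$ and $y'=x+Z-Z'$ are independent with law $N(x,\sigma^2\Id)$. Let $r:=\|a(y)-x\|$, and choose $a_0\in A$ with $r_0:=\|a_0-x\|\le\sigma$. Let $N$ be the least nonnegative number such that $|\langle y-x,a-x\rangle|\le\sigma N\|a-x\|$ for all $a\in A$. Expanding $\|y-a(y)\|^2\le\|y-a_0\|^2$ gives $r^2-r_0^2\le2\sigma N(r+r_0)$, and so $r\le\sigma(1+2N)$. The variable $N$ is the maximum of the absolute values of at most $C_0\sigma^{-\varrho}$ standard normal variables. Hence $\E r^4\le Cs^4$.

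By Assumption \ref{as:holder}, $H(y,y')-f^*(x)$ is the sum of a function of $y$ bounded by $r^\alpha$ and, if $\alpha>1$, of $\langle\nabla f^*(a(y)),y'-x\rangle$. Given $y$, the last term is centered with variance at most $\sigma^2$. Since $s\le1$ and $\alpha\le2$,
\[
|\E H-f^*(x)|\le Cs^\alpha,\qquad \E(H-f^*(x))^2\le Cs^{2\alpha}+\sigma^2\le Cs^\alpha .
\]
As $|f^*(x)|\le1$, we have $|[H]_2-H|\le(H-f^*(x))^2$ and $|[H]_2-f^*(x)|\le|H-f^*(x)|$. These inequalities and Jensen's inequality give the two claims.
\end{proof}

The important feature of the next bound is that the width enters squared.

\begin{proposition}\label{prop:approx}
For every finite-dimensional $V\subset\HH_{\sqrt2\sigma}$ there is $g\in\HH_\sigma$ with
\[
\|g\|_\sigma^2\le4\dim V,\qquad \sup_\X|g-f^*|\le C\big(s^\alpha+w(V)^2\big).
\]
\end{proposition}

\begin{proof}
Let $\psi_x\in L_2(\R^d)$ be the square root of the density of $x+Z$. Then $\langle\psi_x,\psi_y\rangle=K^{\sqrt2\sigma}(x,y)$, so $K_x^{\sqrt2\sigma}\mapsto\psi_x$ extends to an isometry of $\HH_{\sqrt2\sigma}$ into $L_2(\R^d)$. Let $\Pi$ be the orthogonal projection onto the image of $V$. Let $\mathcal M$ be multiplication by the function $F$ of Lemma \ref{lem:ext}, and define
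\[
g(x):=\langle\psi_x,\Pi\mathcal M\Pi\psi_x\rangle=\int F\,(\Pi\psi_x)^2 .
\]
Since $\langle\psi_x,\psi_y\rangle^2=K^\sigma(x,y)$, the map $x\mapsto\psi_x\otimes\psi_x$ is a feature map of $K^\sigma$ into the Hilbert--Schmidt operators. Therefore $g\in\HH_\sigma$ and $\|g\|^2_\sigma\le\|\Pi\mathcal M\Pi\|_{\mathrm{HS}}^2\le4\dim V$.

For $x\in\X$, the residual $\chi:=\psi_x-\Pi\psi_x$ satisfies $\int\psi_x\chi=\int\chi^2\le w(V)^2$. Hence
\[
g(x)-\E F(x+Z)=-2\int\big(F-f^*(x)\big)\psi_x\chi+\int\big(F-2f^*(x)\big)\chi^2 .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:ext}, the right-hand side is at most $Cs^{\alpha/2}w(V)+4w(V)^2$ in absolute value. The first bound of Lemma \ref{lem:ext} completes the proof.
\end{proof}

\subsection{Constructing the Hard Distributions}

Let $(\log d)/L\to\gamma>0$, let $(\theta,u,v)$ solve \eqref{eq:system}, and fix $0<\kappa<(v-u)/2$. From now on, constants may also depend on $\gamma$ and $\kappa$, and $n$ is large. Put $t:=n^{-\theta/\alpha}$ and $\lambda_*:=n^{v-u-1}\ge1/n$.

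Apply Lemma \ref{lem:profile} twice with $a=\theta/\alpha$. The exponent $u$ gives a profile $\bp_0$, and the exponent $v-2\kappa$ gives a profile $\bq$. Put $\epsilon_n:=\sqrt{|\bq|/n}$. By \eqref{eq:system} and the monotonicity of $\omega$,
\begin{equation}\label{eq:sizes}
\epsilon_n=n^{-\theta-\kappa+o(1)},\quad w_{\bp_0}(t)^2=n^{-\theta+o(1)},\quad \frac{n^{-2\theta}}{|\bp_0|}=\lambda_*n^{o(1)},\quad \frac{w_\bq(t)^2}{|\bq|}\ge\lambda_*n^{2\kappa-o(1)},
\end{equation}
and $|\bp_0|\le|\bq|\le n$. Let $J$ bound the number of blocks of both profiles, and set
\[
\eta:=\kappa/(4J),\qquad Q:=\lceil2J+1/\eta\rceil .
\]
For $0\le l\le\lceil1/(\varrho\eta)\rceil$, let $\bp_l$ be $\bp_0$ with all radii multiplied by $n^{-l\eta}$.

Place the chain $\{0,t,\dots,Qt\}$ on the coordinate axis $x_2$. Place $\X_\bq$ and the sets $\X_{\bp_l}$ in pairwise disjoint groups of the coordinates $x_3,\dots,x_d$. Let $\X$ be the product of $\{-1,1\}$, in the coordinate $x_1$, with the union of all these sets.

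The signed permutations of the coordinates within each block form a group of isometries of $\X$. An orbit is determined by $x_1$, $x_2$ and the set of nonzero blocks. So the number of orbits is bounded, and each has at most $C|\bq|$ points. Let $\mu$ give the same mass to every orbit and be uniform within orbits. Define $P_n$ by $X\sim\mu$ and $Y=f^*(X)+\xi$, where $\xi$ is independent of $X$ and uniform on $\{\pm1/2\}$, and
\[
f^*(x):=c_0\sin\frac{\pi x_1}2\,\Big(1+t^\alpha\sin^2\frac{\pi x_2}{2t}\Big).
\]
By \eqref{eq:profcover} and \eqref{eq:dilate}, a dilate of $\X$ by a constant factor belongs to $\XX_d$. The H\"older norm of order $\alpha$ of $f^*/c_0$ is bounded uniformly in $t\le1$. So the dilated distribution satisfies Assumption \ref{as:holder} if the constant $c_0\in(0,1/4]$ is small enough. A dilation only reparametrizes $\sigma$, and we therefore work with $P_n$ itself. Note that $|f^*|\le1/2$.

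To cover the offset, we use the kernel $K^\sigma+\beta$ with an arbitrary constant $\beta\ge0$. Norms and inner products of functions are now those of $L_2(\mu)$. Let $T$ be the integral operator of this kernel on $L_2(\mu)$, and put
\[
S:=T(T+\lambda\Id)^{-1},\qquad \varphi:=f^*-Sf^* .
\]
Thus $\varphi$ is the bias of the population version of \eqref{eq:krr}. Let $W$ be the space of functions on $\X$ that are even in $x_1$ and change sign whenever one block of $\bq$ is negated. The products of one coordinate from each block of $\bq$ form a basis of $W$ with disjoint supports. In particular, $\dim W=|\bq|$.

\begin{proposition}\label{prop:pop}
Fix $C_1>0$. For all large $n$, the following holds for all $\sigma,\lambda>0$ and $\beta\ge0$. If $\|\varphi\|\le C_1\epsilon_n$, then $S$ acts on $W$ as multiplication by a number in $[1/2,1]$.
\end{proposition}

\begin{proof}
For a block of radius $r_j$, put $z_j:=\exp(-r_j^2/(2\sigma^2))$. Between a point of $E_j$ and the origin, the Gaussian kernel equals $z_j$. Between two points of $E_j$, it equals $1$, $z_j^2$ or $z_j^4$, according as they are equal, orthogonal or opposite.

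Functions in $W$ have mean zero, and they are supported on the two orbits where all blocks of $\bq$ are nonzero. The kernel factorizes over the blocks, and on odd functions on $E_j$ its average acts as the scalar $(1-z_j^4)/(2b_j)$. By symmetry, $T$ maps $W$ into itself. So $W$ is contained in an eigenspace of $T$, with eigenvalue
\begin{equation}\label{eq:eig}
\lambda_W\ge c\prod_j\frac{1-z_j^4}{2b_j}\ge c\,\frac{w_\bq(\sigma)^2}{|\bq|}\ge\lambda_*n^{\kappa}\min\{1,t/\sigma\}^{2J}.
\end{equation}
The last step uses \eqref{eq:sizes}. It remains to show that $\lambda\le\lambda_W$.

Let $\nu$ be a signed measure on $\X$ that is uniform on each orbit, has total mass zero and has total variation at most $C$. Its density with respect to $\mu$ is bounded by a constant. Put $K\nu:=\int K^\sigma_x\,d\nu(x)$. The identity $f^*=\varphi+T\varphi/\lambda$ gives
\begin{equation}\label{eq:dual}
\int f^*d\nu=\int\varphi\,d\nu+\frac{\langle\varphi,K\nu\rangle}\lambda\le C_1\epsilon_n\Big(C+\frac1\lambda\sup_\X|K\nu|\Big).
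\end{equation}

Let $\bp$ be one of the profiles $\bq,\bp_0,\bp_1,\dots$. Take for $\nu$ the product of $\delta_1-\delta_{-1}$ in the coordinate $x_1$, of $\nu_j:=\operatorname{Unif}(E_j)-z_j\delta_0$ in each block of $\bp$, and of $\delta_0$ in all other coordinates. Then
\[
\int f^*d\nu=2c_0\prod_j(1-z_j)\ge c\,w_\bp(\sigma)^2 .
\]
Within block $j$, the function $K\nu_j$ vanishes at the origin, and on $E_j$ it equals
\[
\frac{1+z_j^4+(2b_j-2)z_j^2}{2b_j}-z_j^2=\frac{(1-z_j^2)^2}{2b_j}.
\]
Hence $\sup_\X|K\nu|\le w_\bp(\sigma)^4/|\bp|$. Let the constants depend on $C_1$ for the rest of this proof. By \eqref{eq:dual},
\begin{equation}\label{eq:lambda}
\lambda\le C\epsilon_n\frac{w_\bp(\sigma)^2}{|\bp|}\qquad\text{whenever }w_\bp(\sigma)^2\ge n^{\kappa/4}\epsilon_n .
\end{equation}
We distinguish three ranges of $\sigma$.

\emph{Case 1: $\sigma\le n^{-1/\varrho}$.} All radii of $\bq$ are at least $|\bq|^{-1/\varrho}\ge\sigma$, so $w_\bq(\sigma)=1$. By \eqref{eq:lambda} and \eqref{eq:eig}, $\lambda\le C\epsilon_n/|\bq|\le\lambda_W$.

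\emph{Case 2: $n^{-1/\varrho}<\sigma\le tn^\eta$.} For some $l$, the number $\sigma n^{l\eta}$ is within a factor $n^\eta$ of $t$. Then $w_{\bp_l}(\sigma)^2=w_{\bp_0}(\sigma n^{l\eta})^2$ is within a factor $n^{\kappa/2}$ of $w_{\bp_0}(t)^2$. By \eqref{eq:sizes}, the bound \eqref{eq:lambda} applies to $\bp_l$ and gives $\lambda\le\lambda_*n^{-\kappa/2+o(1)}$. On the other hand, \eqref{eq:eig} gives $\lambda_W\ge\lambda_*$.

\emph{Case 3: $\sigma>tn^\eta$.} Take for $\nu$ the product of $\delta_1-\delta_{-1}$ with the measure $\sum_{i=0}^Q(-1)^{i+1}\binom Qi\delta_{it}$ on the chain. Then $\int f^*d\nu=2^Qc_0n^{-\theta}$. A $Q$-th difference with step $t$ is bounded by $t^Q$ times the supremum of the $Q$-th derivative, so \eqref{eq:deriv} gives $|K\nu|\le C(t/\sigma)^Q$. Since $\epsilon_n=o(n^{-\theta})$, we conclude from \eqref{eq:dual} and \eqref{eq:eig} that
\[
\lambda\le(t/\sigma)^Q\le n^{-1}(t/\sigma)^{2J}\le\lambda_W . \qedhere
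\]
\end{proof}

\subsection{Learning Rates of Gaussian Ridge Regression}

One estimate on the sample is still needed. For $x\in\X$, let $n_x$ be the number of observations at $x$, let $\bar\xi(x)$ be the average of their noise, and put $\Delta(x):=n_x/(n\mu(\{x\}))-1$. Let $h$ be the orthogonal projection of $\bar\xi$ onto $W$.

\begin{lemma}\label{lem:sample}
With probability tending to one, all $n_x$ are positive and
\[
\|\Delta\|_\infty\le n^{-\theta/4},\qquad \|h\|_\infty\le n^{-\theta/4},\qquad c\epsilon_n\le\|h\|\le\|\bar\xi\|\le C\epsilon_n .
\]
\end{lemma}

\begin{proof}
There are at most $C|\bq|$ atoms, and each satisfies $n\mu(\{x\})\ge c\epsilon_n^{-2}\ge n^\theta$. The inequalities of Chernoff and Hoeffding, with a union bound, show that $\|\Delta\|_\infty$ and $\|\bar\xi\|_\infty$ are at most $n^{-\theta/4}$ with probability tending to one. The projection onto $W$ is a signed average over sign changes that preserve $\mu$. Hence $\|h\|_\infty\le\|\bar\xi\|_\infty$.

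Condition on inputs with $\|\Delta\|_\infty\le1/2$. For a unit vector $g\in L_2(\mu)$, the variable $\langle\bar\xi,g\rangle$ is a Rademacher sum with variance in $[1/(6n),1/(2n)]$. Its fourth moment is thus at most $n^{-2}$. These variables are independent for functions with disjoint supports. Now $\|\bar\xi\|^2$ is a sum of at most $C|\bq|$ such independent squares, and $\|h\|^2$ is a sum of exactly $|\bq|$ of them. Since $|\bq|\to\infty$, Chebyshev's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krr}]
(i) By Proposition \ref{prop:width} and Lemma \ref{lem:psi}(d), there are $V_1\subset\HH_{\sqrt2\sigma}$ and $V_2\subset\HH_\sigma$ with
\[
\dim V_1\le n^{\varrho\theta/\alpha+u+o(1)},\qquad w(V_1)\le n^{-\omega(u)+o(1)},
\]
and with the same bounds for $V_2$ when $u$ is replaced by $v$. The terms $o(1)$ do not depend on $P$. Let $g$ be given by Proposition \ref{prop:approx} for $V_1$. The first equation of \eqref{eq:system} gives $\sup_\X|g-f^*|\le n^{-\theta+o(1)}$. By the third equation, $\lambda\|g\|_\sigma^2$ and $(\dim V_2)/n$ are at most $n^{\varrho\theta/\alpha+v-1+o(1)}=n^{-2\theta+o(1)}$. By the second equation,
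\[
\frac{w(V_2)^2}{n\lambda}\le n^{-2\omega(v)-v+u+o(1)}=n^{-2\theta+o(1)} .
\]
As $\lambda\ge1/n$, Proposition \ref{prop:oracle} proves (i).

(ii) We may assume $\kappa<(v-u)/2$, and we work on the event of Lemma \ref{lem:sample}. All estimates below are uniform in $\sigma$, $\lambda$ and $\beta$. Let $\hat f$ be the ridge estimator for the kernel $K^\sigma+\beta$, restricted to $\X$, and put $r:=f^*+\bar\xi-\hat f$. The normal equation is $\lambda\hat f=T((1+\Delta)r)$, which can be written as
\[
r+S(\Delta r)=\varphi+(\Id-S)\bar\xi .
\]
Since $0\preceq S\preceq\Id$ and $\|\Delta\|_\infty\le1/2$, we get $\|r\|\le2(\|\varphi\|+\|\bar\xi\|)$. Consequently,
\begin{equation}\label{eq:decomp}
\hat f-f^*=-\varphi+S\bar\xi+S(\Delta r),\qquad \|S(\Delta r)\|=o(\|\varphi\|+\epsilon_n).
\end{equation}

The operator $T$ commutes with the signed permutations, and $f^*$ is constant on orbits. So $\varphi$ is constant on orbits as well. As $\|\varphi\|\le1$, it follows that $\|\varphi\|_\infty\le C$. Because $|f^*|\le1/2$,
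\[
\big|[f^*-\varphi]_1-f^*\big|\ge\min\{|\varphi|,1/2\}\ge c|\varphi| .
\]
Truncation is $1$-Lipschitz, so \eqref{eq:decomp} gives $\|[\hat f]_1-f^*\|\ge c\|\varphi\|-C\epsilon_n$. Choose $C_1$ such that the right-hand side is at least $\epsilon_n$ whenever $\|\varphi\|>C_1\epsilon_n$.

Suppose now that $\|\varphi\|\le C_1\epsilon_n$. Then $\|\hat f-f^*\|\le C\epsilon_n$ by \eqref{eq:decomp}. Functions that are constant on orbits are orthogonal to $W$, so $\langle\varphi,h\rangle=0$. Proposition \ref{prop:pop} gives $\langle S\bar\xi,h\rangle=\langle\bar\xi,Sh\rangle\ge\|h\|^2/2$. Moreover, $|[\hat f]_1-\hat f|\le(\hat f-f^*)^2$ pointwise, again because $|f^*|\le1/2$. Therefore
\[
\big\langle[\hat f]_1-f^*,h\big\rangle\ge\frac12\|h\|^2-o(\epsilon_n^2)-\|h\|_\infty\|\hat f-f^*\|^2\ge c\epsilon_n^2 .
\]
Since $\|h\|\le C\epsilon_n$, this gives $\|[\hat f]_1-f^*\|\ge c\epsilon_n$.

In both cases, $\mathcal E([\hat f]_1)\ge c\epsilon_n^2\ge n^{-2\theta-3\kappa}$ for large $n$. The choice $\beta=0$ is the estimator \eqref{eq:krr}. A positive $\beta$ adds an offset $b$ with penalty $\lambda b^2/\beta$, and the estimator with an unpenalized offset is the limit as $\beta\to\infty$. The bound therefore holds for it too.
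\end{proof}

\end{document}
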